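# Three PCRs and two, three or four samples: the replication needed to determine the latent structure of a DNA-based survey

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hierarchical models for DNA metabarcoding divide the variation in read counts among sites, field samples and PCR replicates. Only the reads are observed, so a different latent structure might fit equally well. We ask which designs rule this out when competing models need only have conditionally i.i.d. replicates at each stage. The true model is eDNAPlus with exchangeable replicates, a non-degenerate pipeline effect, laboratory false positives, and a sub-Gaussian log-biomass distribution with positive density. We prove that the laboratory threshold is three PCRs, on one sample only. The field threshold is four samples if contamination is more variable than collection noise for some species. Otherwise it is three if species can be absent, and two if there is neither absence nor field contamination. In the remaining case it is two or three. The main tool is a general criterion for three replicates to determine a mixing distribution against all competitors, which covers every mixed Poisson sequence. With four samples per site, we also construct a confidence set for the between-site distribution of read distributions. It is valid for every competing model, and under eDNAPlus it shrinks at the rate that is optimal when the observation process is known.

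*Keywords: environmental DNA, exchangeability, identifiability, nested design, observation error*

## 1 Introduction

A metabarcoding survey collects several samples at each site and amplifies each sample in several PCRs. The eDNAPlus framework of Diana et al. (2022) describes the resulting reads through latent site biomasses and latent sample biomasses, with noise, false negatives and false positives at both stages. Conclusions about biomass change and species correlation are statements about these latent layers.

Diana et al. stress the need for replication and quantify its effect on posterior variance, taking their model as correct. We ask how much replication is needed before the distribution of the data forces the latent layers to be what the model says. Under the assumptions of Section 2.1, we find the exact thresholds, apart from one case that is left between two and three samples. At most six PCRs per site are ever needed, provided that they are correctly allocated.

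### 1.1 Replication and associated challenges

Identifiability within a model is weak protection against a wrong model. With heterogeneous detection probabilities, models that fit detection histories equally well can disagree about population size or occupancy (Link, 2003; Royle, 2006). We therefore place no distributional restriction on competing models.

Three features make this problem difficult. Biomass is continuous, so the mixtures have infinitely many components. Replication is nested, so there are two mixing distributions. Finally, false positives add a common background to the components. The thresholds turn out to depend on whether this background hides their tails.

### 1.2 Existing approaches

Guillera-Arroita et al. (2017) and Griffin et al. (2020) discuss identifiability within parametric two-stage occupancy models. Three conditionally independent measurements identify many latent variable models when competitors satisfy structural conditions (Hu and Schennach, 2008; Allman et al., 2009).

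The closest work allows competitors with arbitrary components. Vandermeulen and Scott (2019) show that four replicates determine a finite mixture of linearly independent distributions, and that three may not. Newman (2026b) extends this theory to general mixing laws, under the name *rigidity*. The four-replicate statement in our Lemma S1 belongs to that line of work. For Gaussian sequences, Newman (2026a) proved that four terms suffice, and Zheng and Zhou (2026) reduced this to two using Hardy's uncertainty principle. We adapt their argument in the two-sample case.

Our contributions are the three-replicate criterion, the thresholds for the nested model, and a sharp stability bound. Applying the four-replicate theorem separately at each stage would call for sixteen PCRs per site and would give no rate. The rate that we obtain is familiar from deconvolution with known Gaussian noise (Dedecker and Michel, 2013; Wu and Yang, 2020). Our confidence set follows the localisation idea of Ignatiadis and Wager (2022), without their known likelihood.

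### 1.3 Structure of the paper

Section 2 defines the models, and Section 3 gives the confidence set. The replication thresholds are in Section 4 and are illustrated in Section 5. Section 6 discusses limitations. All proofs are in the Supplementary material.

## 2 Model

Let $y_{imk}\in\mathbb N_0^S$ contain the reads of $S$ species in PCR $k$ of sample $m$ from site $i$. Let $\mathcal P$ be the set of distributions on $\mathbb N_0^S$, with the $\ell^1$ distance. A *two-stage model* is any law $\Gamma$ of a random probability measure on $\mathcal P$. It generates data through conditionally independent draws
$$
\Lambda_i\sim\Gamma,\qquad R_{im}\mid\Lambda_i\sim\Lambda_i,\qquad y_{imk}\mid R_{im}\sim R_{im}.
$$
Thus $R_{im}$ is the read distribution of a sample, and $\Lambda_i$ describes the variation between samples at a site.

A *layout* lists the number of PCRs run on each sample at a site. A *design* is a finite collection of layouts. We write $M$ for the largest number of samples at a site and $K$ for the largest number of PCRs on a sample. The design **determines** $\Gamma$ if no other two-stage model gives the same distribution of reads under all its layouts.

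### 2.1 The eDNAPlus special case

Let $\mathbb V=[-\infty,\infty)$, where $-\infty$ means no biomass. For $x\in\mathbb V^S$, let $|x|$ be the Euclidean norm of its finite coordinates. We take the model of Diana et al. with independent sites and without sample covariates or varying offsets. Species effects are absorbed into the log-biomasses, and we also allow true absence.

**Biomass availability.** A site has log-biomass $l\in\mathbb V^S$ with law $F$.

**Biomass collection.** Put $\theta_s(x)=(1+e^{-\phi_0^s-\phi_1^sx})^{-1}$ and $\theta_s(-\infty)=0$. The log-biomass $v$ of a sample has law $\kappa_l=\bigotimes_s\kappa^s_{l^s}$, where
$$
\kappa^s_x=\theta_s(x)\,\mathrm N(x,\sigma_s^2)+(1-\theta_s(x))\big\{\zeta_s\,\mathrm N(\mu_s,\nu_s^2)+(1-\zeta_s)\delta_{-\infty}\big\}.
$$

**Biomass analysis.** Let $B=\pi\delta_0+(1-\pi)(1+\mathrm{NB}(\mu_0,n_0))$ be the law of background reads. Negative binomials are parameterised by mean and size. For $x\in\mathbb R$, put
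$$
N^s_x=p_s\,\mathrm{NB}(e^x,r_s)+(1-p_s)B,\qquad N^s_{-\infty}=q_s\,\mathrm{Pois}(\tilde\mu_s)+(1-q_s)B.
$$
Each PCR has a pipeline effect $u\sim\mathrm N(0,\sigma_u^2)$ shared by all species. Its reads therefore have law $R_v=\mathbb E\bigotimes_sN^s_{v^s+u}$.

Let $\Lambda_l$ be the law of $R_v$ when $v\sim\kappa_l$, and let $\Gamma_F$ be the law of $\Lambda_l$ when $l\sim F$. The following assumptions concern the true model only.

**(A1)** The parameters $\sigma_u,\sigma_s,\nu_s,r_s,p_s,q_s,\tilde\mu_s,\phi_1^s,\mu_0,n_0$ are positive, and $0\le\zeta_s<1$.

**(A2)** With positive probability all species are present. On each presence pattern of positive probability, $F$ has a continuous positive density. Also, $\int e^{\eta_0|l|^2}dF<\infty$ for some $\eta_0>0$.

In particular, $F$ may be any non-degenerate multivariate normal law.

## 3 Inference

At site $i$, one PCR of a new sample has law $Q_i=\int R\,\Lambda_i(dR)$. Let $\Pi$ be the law of $Q_i$ across sites. Under eDNAPlus, $\Pi$ is the law $\Pi_F$ of $Q_l=\int R_v\,\kappa_l(dv)$. Let $W$ be the Wasserstein-1 distance between laws on $(\mathcal P,\ell^1)$, and write $\Pi^{(j)}=\int Q^{\otimes j}\,\Pi(dQ)$.

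Suppose that each of $n$ sites has four samples. Let $\hat P_n$ be the empirical distribution, on $\mathbb N_0^{4S}$, of their first PCRs. For $\alpha\in(0,1)$ define
$$
\mathcal C_n=\Big\{\Pi':\ \|\Pi'^{(4)}-\hat P_n\|_2\le\big(1+\sqrt{\log(1/\alpha)}\big)/\sqrt n\Big\},
$$
where $\Pi'$ ranges over all laws on $\mathcal P$. This construction uses no observation model and no read threshold.

**Theorem 3.1.**

(a) *For every two-stage model, $\mathbb P(\Pi\in\mathcal C_n)\ge1-\alpha$.*

(b) *Assume (A1) and (A2). There is a constant $C$ such that every law $\Pi'$ on $\mathcal P$ satisfies*
$$
W(\Pi_F,\Pi')\le \frac{C}{\sqrt{\log(2/\delta)}},\qquad \delta=\|\Pi_F^{(4)}-\Pi'^{(4)}\|_2 .
$$
*It depends on $F$ only through $\eta_0$ and a bound on the integral in (A2). Hence, with probability at least $1-\alpha$, the diameter of $\mathcal C_n$ is $O((\log n)^{-1/2})$.*

(c) *Assume (A1), let $F$ be non-degenerate normal, and fix any design. There are $c>0$ and laws $F_n$, with $\frac12\le dF_n/dF\le\frac32$, such that $W(\Pi_F,\Pi_{F_n})\ge c(\log n)^{-1/2}$ for large $n$, while the total variation distance between the two $n$-site data distributions tends to zero.*

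By (c), the rate in (b) cannot be improved uniformly, even by an analyst who knows every parameter of both observation stages.

## 4 Study design

### 4.1 Theoretical results

Call field contamination *heavy* if $\zeta_s>0$ and $\nu_s>\sigma_s$ for some species. Say that *absence occurs* if $F(\mathbb R^S)<1$.

**Theorem 4.1.** *Assume (A1) and (A2). In cases (a)–(c) below, a design determines $\Gamma_F$ if and only if $K\ge3$ and $M\ge M^\star$.*

| Case | Field contamination | Absence occurs | $M^\star$ |
|---|---|---|---|
| (a) | heavy | either | 4 |
| (b) | not heavy, possibly none | yes | 3 |
| (c) | none (all $\zeta_s=0$) | no | 2 |

*In the remaining case there is contamination that is not heavy, and no absence. Then $K\ge3$ and $M\ge2$ are necessary, and $K\ge3$ and $M\ge3$ are sufficient.*

Neither kind of replication can replace the other. With heavy contamination, three samples fail however many PCRs are run. Duplicate PCRs fail however many samples are collected. On the other hand, the two requirements need not be met at the same sites, and only one sample needs three PCRs.

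### 4.2 When three replicates suffice

All spaces in this section are standard Borel, and $Ph$ denotes $\int h\,dP$. A probability kernel $(T_x)$ is *injective* if $\int T_x\,\xi(dx)=0$ implies $\xi=0$ for finite signed measures $\xi$.

Given a mixing law $G$, call a measurable set $A$ a *tail set* of $(T,G)$ if some measurable $h$ with values in $[0,\infty]$ has both of the following properties.

* **(T1)** $T_xh<\infty$ for $G$-almost every $x\in A$.
* **(T2)** If $a\in L^2(G)$ and $\rho=\int a(x)T_x\,G(dx)$ satisfies $|\rho|h<\infty$, then $a=0$ almost everywhere outside $A$.

In words, the components outside $A$ have heavier tails, and no signed combination can cancel those tails.

**Theorem 4.2.** *Let $T$ be an injective kernel from $\prod_{s\le S}\mathcal X_s$ to $\prod_{s\le S}\mathcal Y_s$, where $S\ge1$. Suppose that its $s$th marginal is an injective kernel $T^s_{x^s}$ depending only on $x^s$. Let $G$ have marginals $G^s$, and suppose that the tail sets of each $(T^s,G^s)$ generate the Borel sets of $\mathcal X_s$ up to null sets. Let $\Pi$ be the law of $T_x$ for $x\sim G$. Then any law $\Pi'$ of a random probability measure with $\Pi'^{(3)}=\Pi^{(3)}$ equals $\Pi$.*

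**Corollary 4.3.** *Every mixed Poisson sequence, and every mixed negative binomial sequence with fixed size, is determined among all infinite exchangeable sequences by the law of its first three terms. Two terms never suffice unless the mixing law is degenerate.*

In eDNAPlus the pipeline effect gives true reads a log-normal tail, which outlasts the background. This is why three PCRs suffice. At the field stage, heavy contamination gives a species the same tail at every site, and a fourth sample is needed.

## 5 Case study

Consider the design simulations of Diana et al. They use $\sigma_s=0.5$, $\sigma_u=1$, $p_s=0.95$ and $q_s=0.05$. We read their $\theta_{10}$ and $\sigma_\gamma$ as $\zeta_s=0.02$ and $\nu_s=1$. Contamination is then heavy. For any positive slopes $\phi_1^s$ and any $F$ satisfying (A2), Theorem 4.1 gives the following.

| PCRs on each sample | PCRs per site | Determines the model |
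|---|---|---|
| (3, 3, 3) | 9 | no |
| (2, 2, 2, 2, 2) | 10 | no |
| (3, 1, 1, 1) | 6 | yes |

Up to order, the last layout is the unique smallest one that determines the model. In cases (b) and (c), the smallest layouts are $(3,1,1)$ and $(3,1)$.

## 6 Discussion

Suppose that a design meets the thresholds and that the read distribution agrees with an eDNAPlus model satisfying (A1) and (A2). Then conditionally i.i.d. replication alone forces both latent layers to agree with that model. Below the thresholds, some different latent structure cannot be detected by any goodness-of-fit test.

The theorems concern read distributions given sites and samples. They cannot show that $l$ reflects abundance rather than, for example, site-dependent DNA degradation. We have not treated spatial dependence or sample covariates. Theorem 3.1 concerns the site layer with four samples, its constants depend on $S$, and its optimal rate is slow. We prove no rate for three replicates, where the argument uses extreme tails. Whether two samples suffice in the remaining case of Theorem 4.1 is left open.

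## References

Allman, E. S., Matias, C. and Rhodes, J. A. (2009). Identifiability of parameters in latent structure models with many observed variables. *Ann. Statist.* 37.

Dedecker, J. and Michel, B. (2013). Minimax rates of convergence for Wasserstein deconvolution with supersmooth errors in any dimension. *J. Multivariate Anal.* 122.

Diana, A., Matechou, E., Griffin, J., Yu, D. W., Luo, M., Tosa, M., Bush, A. and Griffiths, R. (2022). eDNAPlus: A unifying modelling framework for DNA-based biodiversity monitoring. arXiv:2211.12213.

Folland, G. B. and Sitaram, A. (1997). The uncertainty principle: a mathematical survey. *J. Fourier Anal. Appl.* 3.

Griffin, J. E., Matechou, E., Buxton, A. S., Bormpoudakis, D. and Griffiths, R. A. (2020). Modelling environmental DNA data; Bayesian variable selection accounting for false positive and false negative errors. *J. R. Stat. Soc. C* 69.

Guillera-Arroita, G., Lahoz-Monfort, J. J., van Rooyen, A. R., Weeks, A. R. and Tingley, R. (2017). Dealing with false-positive and false-negative errors about species occurrence at multiple levels. *Methods Ecol. Evol.* 8.

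Hu, Y. and Schennach, S. M. (2008). Instrumental variable treatment of nonclassical measurement error models. *Econometrica* 76.

Ignatiadis, N. and Wager, S. (2022). Confidence intervals for nonparametric empirical Bayes analysis. *J. Amer. Statist. Assoc.* 117.

Link, W. A. (2003). Nonidentifiability of population size from capture-recapture data with heterogeneous detection probabilities. *Biometrics* 59.

Newman, M. (2026a). Rigidity of infinite exchangeable sequences with Gaussian marginals. arXiv:2606.18654.

Newman, M. (2026b). On rigidity of infinite exchangeable sequences. arXiv:2610.18992.

Ransford, T. (1995). *Potential Theory in the Complex Plane*. Cambridge University Press.

Royle, J. A. (2006). Site occupancy models with heterogeneous detection probabilities. *Biometrics* 62.

Vandermeulen, R. A. and Scott, C. D. (2019). An operator theoretic approach to nonparametric mixture models. *Ann. Statist.* 47.

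Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.* 48.

Zheng, Y. and Zhou, Q. (2026). Gaussian rigidity for infinite exchangeable sequences. arXiv:2606.25976.

---

# Supplementary material

Positive constants $C$ and $c$ may change from line to line. We assume (A1) whenever the eDNAPlus kernels appear. Put $e_z(x)=e^{zx}$ for finite $x$, and $e_z(-\infty)=0$. For a standard normal $Z$, put $N^{s,\sigma}_x=\mathbb E\,N^s_{x+\sigma Z}$. The $s$th marginal of $R_v$ is then $N^{s,\sigma_u}_{v^s}$.

## S.1 Lemmas

**Lemma S1.** *Let $T$ be injective, let $\Pi$ be the law of $T_x$ for $x\sim G$, and suppose that $\Pi'^{(2)}=\Pi^{(2)}$. The functions $Th:x\mapsto T_xh$, with $h$ bounded, are dense in $L^2(G)$. The rule $J(Th)(P)=Ph$ extends to an isometry $J:L^2(G)\to L^2(\Pi')$ with $J1=1$. If $\Pi'^{(4)}=\Pi^{(4)}$, then $\Pi'=\Pi$.*

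*Proof.* If $a$ is orthogonal to every $Th$, then $\int aT_x\,dG=0$, so $a=0$. Equality of the two-replicate laws gives the isometry.

Suppose that the four-replicate laws agree. Choose $h_j$ with $Th_j\to(Th)(Th')$ in $L^2(G)$. The squared distance is a moment of order four, so $Ph_j\to(Ph)(Ph')$ in $L^2(\Pi')$. Thus $J((Th)f)=(Ph)Jf$ for $f=Th'$, and by continuity for all $f$. By induction,
$$
J\Big(\prod_jTh_j\Big)=\prod_jPh_j \tag{S1}
$$
for all finite families of bounded functions. The map $J$ preserves integrals because $J1=1$. Hence $\Pi'^{(j)}=\Pi^{(j)}$ for all $j$, and uniqueness in de Finetti's theorem gives $\Pi'=\Pi$. ∎

**Lemma S2.** *Let $T$, $G$ and $\Pi$ be as in Lemma S1. Let $x_0\ne x_1$ be a random pair with $G\ge c\,\mathrm{law}(x_j)$ for $j=0,1$. If $T_{x_0}\le CT_{x_1}$, then some $\Pi'$ with $\Pi'^{(2)}=\Pi^{(2)}$ gives positive mass to distributions outside $\{T_x\}$. If also $T_{x_1}\le CT_{x_0}$, we can require $\Pi'^{(3)}=\Pi^{(3)}$.*

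*Proof.* Put $P_t=(1-t)T_{x_0}+tT_{x_1}$ and $\epsilon=1/(2C)\le\frac12$. Then $P_t$ is a probability measure for $t\in[0,1+\epsilon]$. Under the second hypothesis this holds for $t\in[-\epsilon,1+\epsilon]$.

Let $t_0$ be Bernoulli$(\frac12)$. In the first case, let $t=1\pm\epsilon$ with probabilities $1/\{4(1\pm\epsilon)\}$, and let $t=0$ otherwise. In the second, let $t$ be uniform on the four points $\frac12\pm\frac12\sqrt{1\pm\epsilon}$. Then $t$ and $t_0$ share their first two or first three moments, respectively. Take both independent of the pair, and set
$$
\Pi'=\Pi+c\{\mathrm{law}(P_t)-\mathrm{law}(P_{t_0})\}.
$$
This is a probability measure. It has the required moments because $P_t^{\otimes j}$ is a polynomial of degree $j$ in $t$. By injectivity, $P_t\notin\{T_x\}$ when $t\notin\{0,1\}$. ∎

**Lemma S3.** *The kernels $\kappa^s$, $\kappa$, $N^s$, $N^{s,\sigma}$ and $R$ are injective, as are their tensor powers.*

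*Proof.* Compositions of injective kernels are injective. So are tensor products. Indeed, suppose that $T\otimes T'$ annihilates $\xi$. For each set $E$, the kernel $T$ annihilates the measure $A\mapsto\int_{A\times\mathcal X'}T'_{x'}(E)\,d\xi$, which is therefore zero. Thus $T'$ annihilates each $\xi(A\times\cdot)$, and $\xi=0$.

Suppose that $\kappa^s$ annihilates $\xi$. The mass at $-\infty$ gives $\int(1-\theta_s)\,d\xi=0$. Gaussian deconvolution then gives $\theta_s\xi=0$. Together these give $\xi=0$.

Suppose that $N^s$ annihilates $\xi$, and put $a=\xi\{-\infty\}$. The total mass of $\xi$ is zero. Evaluating generating functions at $1-w$, for $0<w\le1$, gives
$$
p_s\int_{\mathbb R}(1+we^x/r_s)^{-r_s}\xi(dx)+a\big\{(p_s-q_s)b(w)+q_se^{-\tilde\mu_sw}\big\}=0,
$$
where $b(w)=\pi+(1-\pi)(1-w)(1+w\mu_0/n_0)^{-n_0}$. This identity extends analytically to $\mathbb C\setminus(-\infty,0]$. On the ray $\arg w=3\pi/4$, the integral is bounded, $b$ grows at most polynomially, and the last term grows exponentially. Hence $a=0$.

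Now put $t=e^x/(r_s+e^x)\in(0,1)$. All moments in $t$ of $(1-t)^{r_s}\xi$ vanish, so $\xi=0$.

Finally, adding a common normal variable to the finite coordinates is injective. It preserves the presence pattern, and on each pattern it multiplies the Fourier transform by a function without zeros. ∎

**Lemma S4.** *For $\sigma>0$ there are functions $g_z\ge0$ on $\mathbb N_0$, measurable in $z\ge1$, such that for all $x\in\mathbb V$,*
$$
|N^{s,\sigma}_xg_z-e_z(x)|\le Ce^{-cz^2},\qquad N^{s,\sigma}_xg_z^2\le e^{Cz^2+Cz|x|}.
$$

*Proof.* Let $f_z(y)=\Gamma(y+1)/\Gamma(y+1-z)$ for $y\ge z$, and let $f_z(y)=0$ otherwise. Then $f_z(y)\le(y+1)^z$. With $d=\lceil z\rceil-z\in[0,1)$,
$$
\mathrm{Pois}(m)f_z=m^ze^{-m}\sum_{j\ge0}\frac{m^{j+d}}{\Gamma(j+d+1)}=m^z\,\mathbb P\{\mathrm{Gamma}(d,1)\le m\}.
$$
This differs from $m^z$ by at most $m^ze^{-m}\le z^z$.

The negative binomial part of $N^{s,\sigma}_x$ is Poisson with mean $e^{x+\sigma Z}X$, where $X$ is gamma with mean one. The other parts have exponential moments, so they contribute at most $(Cz)^z$. Put $g_z=f_z/\{p_s\mathbb E(Xe^{\sigma Z})^z\}$. The denominator is at least $p_se^{\sigma^2z^2/2}$, which proves the first bound.

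For the second, use $\mathrm{Pois}(m)(1+y)^j\le(Cj)^j(1+m)^j$ with $j=\lceil2z\rceil$, and average over $X$ and $Z$. ∎

The next lemma quantifies a classical step in the proof of Hardy's theorem.

**Lemma S5.** *For $b,\epsilon>0$ there is $A\ge1$ with the following property. Let $k>0$, and let $f$ be entire with $|f(z)|\le e^{b(\Re z)^2}$. If $|f|\le1$ on $[0,Ak]$, then $|f(z)|\le e^{\epsilon k^2}$ for $|z|\le k$, $\Re z\ge0$. In particular, if $|f|\le1$ on $[0,\infty)$, then $|f|\le1$ on the right half-plane.*

*Proof.* By reflection, consider only the first quadrant. Choose $\omega\in(0,\pi/2)$ with $\tan\omega\ge b/\epsilon$, and choose $2<\lambda<\pi/\omega$. Since
$$
|f(z)e^{i\epsilon z^2/2}|\le e^{b(\Re z)^2-\epsilon\Re z\Im z},
$$
the left side is at most one for $\omega\le\arg z\le\pi/2$. On the sector $0\le\arg z\le\omega$, consider
$$
f(z)\exp\Big\{\tfrac{i\epsilon}2z^2-\tfrac\epsilon2k^2(e^{-i\omega/2}z/k)^\lambda\Big\}.
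$$
Its modulus is at most one on both bounding radii up to length $Ak$. On the arc $|z|=Ak$, it is at most $\exp[k^2\{bA^2-\frac\epsilon2A^\lambda\cos(\lambda\omega/2)\}]$, which is at most one for large $A$. The maximum principle gives the first claim. For the second, let $\epsilon\to0$ with $k$ fixed. ∎

**Lemma S6.** *Let $G$ be a law on $\mathbb V$ with no atoms in $\mathbb R$ and with $\int e^{\eta|x|^2}dG<\infty$ for some $\eta>0$. Let $w$ be bounded and positive. Suppose that jointly measurable functions $g_z\ge0$ satisfy*
$$
|T_xg_z-w(x)e_z(x)|\le Ce^{t_0z}\qquad(x\in\mathbb V,\ z\ge1).
$$
*Then $[-\infty,t)$ is a tail set of $(T,G)$ for each $t>t_0$.*

*Proof.* The function $h=\int_1^\infty e^{-tz}g_z\,dz$ satisfies (T1). Let $a$ and $\rho$ be as in (T2), and put $L(z)=\int aw\,e_z\,dG$. For $z\ge1$ we have $|L(z)|\le|\rho|g_z+Ce^{t_0z}$. Hence $e^{-tz}L(z)$ is integrable on $[0,\infty)$, and
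$$
f(z)=\int_0^1e^{-t(z+r)}L(z+r)\,dr=\int_{\mathbb R}e^{z(x-t)}\xi(dx)
$$
is bounded there. Here $\xi(dx)=a(x)w(x)\{\int_0^1e^{r(x-t)}dr\}G(dx)$.

By the Cauchy–Schwarz inequality, $f$ is entire with $|f(z)|\le Ce^{b(\Re z)^2}$ for some $b$. By Lemma S5, it is bounded on the right half-plane. For $\chi\in C_c^\infty(0,\infty)$ and $\beta>0$, Fourier inversion gives
$$
\int\chi(x-t)\,\xi(dx)=\frac1{2\pi}\int f(\beta+iy)\int\chi(r)e^{-(\beta+iy)r}dr\,dy.
$$
The inner integral is $O(|\beta+iy|^{-2})$, so the right side tends to zero as $\beta\to\infty$. Thus $\xi$, and hence $a$, vanishes on $(t,\infty)$. ∎

The last two lemmas are needed only for Theorem 3.1.

**Lemma S7.** *Fix $\sigma,\eta>0$ and $A\ge1$. There is $C$ such that, for $k\ge1$, $\Re z\le0$ and $|z|\le Ak$, some complex function $h$ satisfies*
$$
\|h\|_\infty\le e^{Ck^2},\qquad|N^{s,\sigma}_xh-e_z(x)|\le e^{-Ak^2+\eta|x|^2}\quad(x\in\mathbb V).
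$$

*Proof.* Let $\xi$ be a complex measure on $\mathbb V$ with $\int e^{\eta|x|^2}d|\xi|\le1$. Put $\rho=\int N^{s,\sigma}_x\,d\xi$ and $L(z)=\int e_z\,d\xi$. Then $|L(z)|\le e^{b(\Re z)^2}$ with $b=1/(4\eta)$. We claim that, for $j\ge1$,
$$
\|\rho\|_1\le e^{-Cj^2}\ \Longrightarrow\ |L(z)|\le Ce^{-cj^2}\quad\text{for }\Re z\le0,\ |z|\le cj. \tag{S2}
$$

Lemma S4 and the Cauchy–Schwarz inequality give $|L(x)|\le Ce^{-c_1x^2}+\|\rho\|_1^{1/2}e^{Cx^2}$ for real $x\ge0$. Put $f=L/C_1$ for a fixed large $C_1\ge1$. For any prescribed $A_1$, a large enough constant in the hypothesis of (S2) ensures that $|f(x)|\le e^{-c_1x^2}$ on $[0,A_1j]$.

Consider the half-disc $\{|z|<3j,\ \Re z>0\}$ slit along $[j,2j]$. On the segment $\{j+iy:|y|\le2j\}$, the harmonic measure of the slit is at least an absolute constant $\gamma>0$. Put $\beta=\gamma c_1/3$, and choose $A_2\ge2$ with $\beta A_2^2\ge b+2\beta$. By Lemma S5, we can choose $A_1$ so that $|f|\le e^{\beta j^2}$ on the right half-disc of radius $(A_2+1)j$. The two-constants theorem (Ransford, 1995) then gives $|f(j+iy)|\le e^{(\beta-\gamma c_1)j^2}=e^{-2\beta j^2}$ for $|y|\le2j$.

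Treating $|y|\le2j$, $2j\le|y|\le A_2j$ and $|y|\ge A_2j$ separately, we obtain
$$
|f(z)e^{\beta z^2}|\le e^{-\beta j^2}\qquad(\Re z=j).
$$
Put $d=\beta/\{8(b+\beta)\}$. On $\Re z=-dj$, the same function is bounded by $e^{(b+\beta)d^2j^2}$. For $-dj/2\le\Re z\le0$, the three-lines theorem bounds it by
$$
\exp[\{-\beta d/4+(b+\beta)d^2\}j^2]=e^{-\beta dj^2/8}.
$$
This proves (S2).

Now apply the Hahn–Banach theorem in $C_0(\mathbb R)\oplus\mathbb C$, with the maximum norm. The distance from $e^{-\eta|x|^2}e_z(x)$ to the convex set $\{e^{-\eta|x|^2}N^{s,\sigma}_xh:\|h\|_\infty\le H\}$ equals
$$
\sup_\xi\{|L(z)|-H\|\rho\|_1\}.
$$
Take $j$ to be a large multiple of $k$. If the hypothesis of (S2) holds, then $|L(z)|\le e^{-Ak^2}/2$. If it fails, the expression is negative for $H=e^{C'k^2}$ with $C'$ large, since $|L(z)|\le e^{bA^2k^2}$. ∎

**Lemma S8.** *For each $\eta>0$ there is $C$ with the following property. For $k\ge1$, $D\subseteq\{1,\dots,S\}$ and $t\in[-k,k]^D$, some $h$ with $\|h\|_\infty\le e^{Ck^2}$ satisfies*
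$$
\Big|Q_lh-\prod_{s\in D}e_{it_s}(l^s)\Big|\le e^{-k^2+\eta|l|^2}\qquad(l\in\mathbb V^S).
$$

*Proof.* Put
$$
m_s(x,z)=\kappa^s_xe_z=\theta_s(x)e_z(x)e^{\sigma_s^2z^2/2}+(1-\theta_s(x))\zeta_se^{z\mu_s+\nu_s^2z^2/2}.
$$
We have $\theta_s=\{m_s(\cdot,0)-\zeta_s\}/(1-\zeta_s)$ and $e_{it}=\theta_se_{it}+e^{-\phi^s_0}\theta_se_{it-\phi^s_1}$. The target is therefore a combination of boundedly many products $\prod_{s\in D'}m_s(l^s,z_s)$, where $D'\subseteq D$ and $z_s\in\{0,it_s,it_s-\phi_1^s\}$. The coefficients have modulus at most $e^{C_2k^2}$.

Let $\sigma=\min_s\min(\sigma_s,\nu_s)$. Write $v^s+u=x^s+\sigma Z^s$, where the $Z^s$ are standard normal and independent of each other and of $x$. Given $x$, the reads are independent with laws $N^{s,\sigma}_{x^s}$. Multiply the functions from Lemma S7 over $s\in D'$, using a small $\eta'$. The resulting function has $Q_l$-expectation
$$
\exp\Big\{\tfrac12\sigma_u^2\big(\textstyle\sum z_s\big)^2-\tfrac12\sigma^2\sum z_s^2\Big\}\prod_{s\in D'}m_s(l^s,z_s),
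$$
up to an error of at most $Ce^{-Ak^2}\mathbb Ee^{\eta'|x|^2}\le Ce^{-Ak^2+\eta|l|^2}$. The exponential factor has modulus at least $e^{-C_3k^2}$. Neither $C_2$ nor $C_3$ depends on $A$, so a large $A$ completes the proof. ∎

## S.2 Proof of Theorem 4.2 and Corollary 4.3

Let $J$ be the isometry of Lemma S1. Equality of the three-replicate laws gives
$$
\int Jf_1\,Jf_2\,Jf_3\,d\Pi'=\int f_1f_2f_3\,dG \tag{S3}
$$
when each $f_j=Th_j$ with $h_j$ bounded. By continuity in $f$, and then monotone convergence in $h$,
$$
\int(Ph)(Jf)^2\,d\Pi'=\int(Th)f^2\,dG\qquad(f\in L^2(G),\ h\ge0). \tag{S4}
$$

*Tail sets are mapped to events.* Restrict $J$ to $L^2(G^s)$. Let $A$ be a tail set of $(T^s,G^s)$ with function $h=h(y^s)$, and put $E=\{P:Ph<\infty\}$.

Apply (S4) to the indicator $f$ of $A\cap\{T^sh\le j\}$. The right side is finite, so $Jf=0$ outside $E$. Letting $j\to\infty$ and using (T1) gives $J1_A=0$ outside $E$.

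Next let $b$ be bounded and vanish outside $\{Ph\le j\}$, and put $a=J^*b\in L^2(G^s)$. Testing against bounded functions of $y^s$ shows that
$$
\rho=\int aT^s\,dG^s=\int b(P)\,P^s\,\Pi'(dP),
$$
where $P^s$ is the $s$th marginal of $P$. Hence $|\rho|h\le j\|b\|_\infty$. By (T2), $\langle b,J1_{A^c}\rangle=\langle a,1_{A^c}\rangle=0$. Since $b$ and $j$ are arbitrary, $J1_{A^c}=0$ on $E$. But $J1_A+J1_{A^c}=1$, so $J1_A=1_E$.

*The isometry is multiplicative.* Let $\mathcal A$ be the class of measurable subsets $A$ of the full product space for which $J1_A$ is an indicator $1_E$. Extend (S3) by continuity, first to $f_1=1_A$ and then to all $f_2,f_3\in L^2(G)$. Expanding the square gives
$$
\|1_EJf-J(1_Af)\|^2=(1-2+1)\int_Af^2\,dG=0 .
$$
So $\mathcal A$ is closed under intersections. It is also closed under complements and monotone limits, and it contains the null sets. By the first step it contains every Borel set. Thus $J(fg)=Jf\,Jg$ for simple $f$, and by approximation for all bounded $f$ and $g$. This gives (S1), and hence $\Pi'=\Pi$. ∎

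For the corollary, write the probabilities as $T_x(y)=c_yw(x)x^y$. Here $w(x)=e^{-x}$ on $[0,\infty)$ in the Poisson case, and $w(x)=(1-x)^r$ on $[0,1)$ in the negative binomial case. For any finite measure $\xi$, the Fourier transform of $w\xi$ is analytic in a strip around $\mathbb R$. It is therefore determined by the moments of $w\xi$, so $T$ is injective.

Let $t>0$ not be an atom of $G$, and put $h(y)=t^{-y}/c_y$. Then (T1) holds on $[0,t)$. Under the hypothesis of (T2), the moments of $awG$ are $O(t^y)$. Its Fourier transform is then entire of exponential type at most $t$, and bounded on $\mathbb R$. By the Paley–Wiener theorem, $awG$ is supported in $[0,t]$. So these intervals are tail sets, and Theorem 4.2 applies.

If $G$ is non-degenerate, draw $x_0<x_1$ from its restrictions to two disjoint compact intervals of positive mass. Then $T_{x_0}\le CT_{x_1}$, and Lemma S2 applies. ∎

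## S.3 Proof of Theorem 4.1

### Sufficiency

Let $\Gamma'$ give the same data distributions as $\Gamma_F$, and let $K\ge3$.

*The laboratory stage.* Put $G=\int\kappa_l\,dF$. Its marginals are sub-Gaussian and have no atoms in $\mathbb R$. By Lemmas S4 and S6, every interval $[-\infty,t)$ is a tail set of $(N^{s,\sigma_u},G^s)$. Apply Lemma S3 and Theorem 4.2 to three PCRs of one sample. They show that $\int\Lambda\,\Gamma'(d\Lambda)$ is the law of $R_v$ for $v\sim G$.

Consequently $\Gamma'$-almost every $\Lambda$ is concentrated on $\{R_v\}$. The map $v\mapsto R_v$ is a Borel injection, so $\Lambda$ is the image of a unique random law $\kappa'$ on $\mathbb V^S$. The first PCRs of the $M$ samples have the law obtained by applying $R^{\otimes M}$ to $\mathbb E\kappa'^{\otimes M}$. By Lemma S3,
$$
\mathbb E\kappa'^{\otimes M}=\int\kappa_l^{\otimes M}\,dF. \tag{S5}
$$
It remains to show that $\kappa'$ has the same law as $\kappa_l$.

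*Four samples.* This is Lemma S1.

*Three samples, contamination not heavy.* Fix a species and drop its index. Let $\varphi_\sigma$ be the $\mathrm N(0,\sigma^2)$ density, and put
$$
g_z(v)=1\{\sigma^2z\le v\le\sigma^2(z+1)\}/\varphi_\sigma(v).
$$
The collected part of $\kappa_x$ contributes exactly $w(x)e_z(x)$ to $\kappa_xg_z$, where
$$
w(x)=\sigma^2\theta(x)e^{-x^2/(2\sigma^2)}\int_0^1e^{rx}dr
$$
is bounded and positive on $\mathbb R$. Contamination contributes at most $\zeta\int g_z(v)\varphi_\nu(v-\mu)\,dv$.

If $\zeta=0$ or $\nu<\sigma$, this is $O(e^{t_0z})$ for every real $t_0$. By Lemma S6, every $[-\infty,t)$ is a tail set.

If $\nu=\sigma$, it is $O(e^{\mu z})$, so $[-\infty,t)$ is a tail set for $t>\mu$. Reflecting the finite values of $x$ and $v$ shows that $\{-\infty\}\cup(t,\infty)$ is a tail set for $t<\mu$. These sets generate the Borel sets up to the null set $\{\mu\}$.

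In each case Theorem 4.2 applies to (S5).

*Two samples, case (c).* Hardy's theorem states that, if $\varphi$ is a normal density on $\mathbb R^d$, $|f|\le C\varphi$ and $|\hat f|\le C|\hat\varphi|$, then $f$ is a multiple of $\varphi$ (see Folland and Sitaram, 1997).

For non-empty $D\subseteq\{1,\dots,S\}$, let $\kappa'_D$ be the restriction to $\mathbb R^D$ of the $D$-marginal of $\kappa'$, and let $w_D$ be its mass. Put $\Sigma_D=\mathrm{diag}(\sigma_s^2:s\in D)$ and $\theta_D(l)=\prod_{s\in D}\theta_s(l^s)$. Let $\Delta$ be the convolution of $\kappa'_D$ with its reflection. By (S5), $\mathbb E\Delta$ is a multiple of $\mathrm N(0,2\Sigma_D)$.

Both $\Delta$ and $\hat\Delta=|\hat\kappa'_D|^2$ are non-negative. So Hardy's theorem applies to the density of $\mathbb E(1_E\Delta)$, for every event $E$. It follows that $\Delta=w_D^2\,\mathrm N(0,2\Sigma_D)$ almost surely. By Cramér's decomposition theorem, $\kappa'_D=w_D\,\mathrm N(X_D,\Sigma_D)$ for some random $X_D$.

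Gaussian deconvolution in (S5) now gives
$$
\mathbb E\{w_D^jf(X_D)\}=\int\theta_D^j(l)f(l^D)\,dF\qquad(j=1,2,\ f\ge0).
$$
Take $f=\theta_D^{-j}$, which is finite because there is no absence. The ratio $w_D/\theta_D(X_D)$ then has first and second moments equal to one. Hence $w_D=\theta_D(X_D)$ almost surely, and $X=X_{\{1,\dots,S\}}$ has law $F$.

The $D$-marginal of $\kappa'_{\{1,\dots,S\}}$ is bounded above by $\kappa'_D$. Two normal laws with the same covariance have a bounded density ratio only if their means agree. So $X_D$ is the corresponding subvector of $X$. Inclusion–exclusion over $D$ gives $\kappa'=\kappa_X$.

### Necessity

*Two PCRs fail.* Let $x_0=(-\infty,\dots,-\infty)$ and $x_1=(x,-\infty,\dots,-\infty)$, with $x$ uniform on $[0,1]$. The probabilities $N^1_{-\infty}(y)$ decay at least geometrically. Since $u$ is unbounded, the probabilities $N^{1,\sigma_u}_x(y)$ are positive and decay more slowly than any geometric sequence, uniformly in $x\in[0,1]$. Hence $R_{x_0}\le CR_{x_1}$.

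Whenever $l^1$ is finite, $\kappa_l\ge c(l)\,\mathrm{law}(x_j)$ for a measurable $c(l)>0$. The construction in Lemma S2 gives a law $\Lambda'_l$, measurable in $l$, that has the same two-PCR law as $\Lambda_l$ and puts mass outside $\{R_v\}$. Replacing $\Lambda_l$ by $\Lambda'_l$ changes $\Gamma_F$. It leaves unchanged the data distribution of every layout with $K\le2$.

*One sample fails.* Replace $\Gamma_F$ by the point mass at $\int\Lambda_l\,dF$.

The last two constructions apply Lemma S2 to $(\kappa,F)$ and keep the true laboratory kernel. They therefore work for any numbers of PCRs.

*Two samples fail if absence occurs.* Take a presence pattern $D\ne\{1,\dots,S\}$ of positive probability. Let $x_1$ be uniform on $[0,1]^S$, and obtain $x_0$ by setting its coordinates outside $D$ to $-\infty$. By (A2), $F$ dominates a multiple of both laws. Since $\kappa^s_x\ge(1-\theta_s(1))\kappa^s_{-\infty}$ for $x\in[0,1]$, we have $\kappa_{x_0}\le C\kappa_{x_1}$.

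*Three samples fail if contamination is heavy.* Suppose that $\zeta_s>0$ and $\nu_s>\sigma_s$. Then $c\,\kappa^s_{-\infty}\le\kappa^s_x\le C\kappa^s_{-\infty}$ for $x\in[0,1]$. Let $x_0$ be uniform on $[0,1]^S$, and obtain $x_1$ by redrawing coordinate $s$. Both domination hypotheses of Lemma S2 hold. ∎

## S.4 Proof of Theorem 3.1

**Part (a).** We have $\mathbb E\|\hat P_n-\Pi^{(4)}\|_2^2\le1/n$. Changing one site changes this norm by at most $\sqrt2/n$. By McDiarmid's inequality, the norm exceeds $n^{-1/2}+t$ with probability at most $e^{-nt^2}$.

**Part (b).** We construct a non-negative polynomial of degree four in $Q$. Its mean is small under $\Pi_F$, and hence under $\Pi'$. We then show that this reduces the mean of any Lipschitz function to moments of order two.

*A partition of unity.* Choose a real Schwartz function $\psi$ with $\int\psi^2=1$ and Fourier transform supported in $[-1,1]$. By Poisson summation, $\sum_{j\in\mathbb Z}\psi(x-j)^2=1$.

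Let $k\ge3$ and $a\in(k^{-1}\mathbb Z\cup\{-\infty\})^S$. If $l$ and $a$ have the same presence pattern, let $\Psi_a(l)$ be the product of $\psi(k(l^s-a^s))$ over their finite coordinates. Otherwise put $\Psi_a(l)=0$. Then, for every $j$,
$$
\sum_a\Psi_a(l)^2=1,\qquad\sum_a\Psi_a(l)^2|l-a|^j\le C_jk^{-j}. \tag{S6}
$$
Each $\Psi_a$ is an integral of the targets in Lemma S8 against a measure of bounded mass, since $1\{x=-\infty\}=1-e_0(x)$. Approximate this integral by a finite sum and take real parts. With $\eta=\eta_0/5$, we obtain functions $h_a$ such that
$$
\|h_a\|_\infty\le e^{Ck^2},\qquad|Q_lh_a-\Psi_a(l)|\le Ce^{-k^2+\eta|l|^2}. \tag{S7}
$$
From now on, sums run over the at most $k^C$ points $a$ whose finite coordinates lie in $[-\log k,\log k]$.

*A quadratic distance.* Put $\omega(y)=\prod_s(1+y^s)$ and
$$
d_a(Q)^2=\sum_{\max_sy^s\le k^2}\omega(y)^2\{Q(y)-Q_a(y)\}^2 .
$$
By Markov's inequality, $Q_a$ puts mass at most $C/k$ outside this range. Also $\sum_y\omega(y)^{-2}<\infty$. Therefore every $Q\in\mathcal P$ satisfies
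$$
\|Q-Q_a\|_1=2\sum_y\{Q_a(y)-Q(y)\}_+\le Cd_a(Q)+C/k. \tag{S8}
$$
Within the model,
$$
d_a(Q_l)\le\sum_y\omega(y)|Q_l(y)-Q_a(y)|\le C\int\prod_s(1+e^{v^s})\,|\kappa_l-\kappa_a|(dv).
$$
This is always at most $Ck^Se^{S|l|}$. If $l$ and $a$ have the same pattern and $|l-a|\le1$, differentiating $\kappa_l$ shows that it is at most $C|l-a|e^{S|l|}$.

*The polynomial.* Define
$$
U(Q)=\sum_a(Qh_a)^2,\qquad V(Q)=\sum_a(Qh_a)^2d_a(Q)^2,\qquad\Phi=(U-1)^2+V.
$$
By (S7) and (A2), replacing each $Q_lh_a$ by $\Psi_a(l)$ changes $\int\Phi(Q_l)\,dF$ by at most $k^Ce^{-k^2}$. After this replacement, (S6) gives $V\le Ck^{-2}e^{2S|l|}$. It also gives $0\le1-U\le Ck^{-2}+1\{|l|>\log k-1\}$. Hence $\Pi_F\Phi\le Ck^{-2}$.

Both $\Phi(Q)$ and $(Qh_a)^2$ have the form $Q^{\otimes4}H$ with $\|H\|_\infty\le e^{Ck^2}$. Their means under $\Pi_F$ and $\Pi'$ thus differ by at most $e^{Ck^2}\epsilon$, where $\epsilon=\|\Pi_F^{(4)}-\Pi'^{(4)}\|_1$. Truncating all counts at $r$, as in (S8), gives $\epsilon\le2(r+1)^{2S}\delta+C/r$. So $\epsilon\le C\delta^{1/(2S+1)}$.

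We may assume that $\delta$ is small, since $W\le2$, and positive, by Lemma S1. Take $k=c\sqrt{\log(1/\delta)}$ with $c$ small. The differences of means are then at most $e^{-k^2}$. In particular, $\Pi'\Phi\le Ck^{-2}$.

*Conclusion.* Let $g$ be 1-Lipschitz on $\mathcal P$, centred so that $|g|\le1$. By (S8),
$$
\Big|g(Q)-\sum_ag(Q_a)(Qh_a)^2\Big|\le|1-U|+C\sqrt{UV}+CU/k .
$$
By the Cauchy–Schwarz inequality, the right side has mean at most $C/k$ under both laws. The means of the sum on the left differ by at most $k^Ce^{-k^2}$. Kantorovich duality gives $W(\Pi_F,\Pi')\le C/k$. On the coverage event, every member of $\mathcal C_n$ has $\delta=O(n^{-1/2})$, which gives the diameter bound.

**Part (c).** Write $x=l^1$. Put $b(x)=c_0(1+e^{\phi_0^1+\phi_1^1x})^Me^{-x^2}$, with $c_0$ chosen so that $b\le\frac12$. Let
$$
dF_n/dF=1+b(x)\sin(kx+\beta).
$$
Choose the phase $\beta$ so that the total mass is one. This is possible by continuity, since adding $\pi$ to $\beta$ reverses the perturbation.

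At one site with $M$ samples, reveal $l^2,\dots,l^S$, the samples in which species 1 was collected from the site, and the collected log-biomasses. The reads are a randomisation of these variables, so revealing them can only increase total variation.

The factor $b$ cancels the denominator of the logistic collection probabilities. The difference between the two densities of the revealed variables is therefore $\int f(x)\sin(kx+\beta)\,dx$, where $f$ is a positive multiple of a normal density. The variance of that density is at least $(2+\tau^{-2}+M\sigma_1^{-2})^{-1}$, where $\tau^2$ is the conditional variance of $l^1$ given the other coordinates. So the difference is at most $e^{-ck^2}\int f$ in modulus. Integrating over the revealed variables bounds the one-site distance by $e^{-ck^2}$. With $k=C\sqrt{\log n}$ and $C$ large, the $n$-site distance tends to zero.

Let $Q^1_x$ be the first marginal of $Q_l$. By Lemma S3, $x\mapsto Q^1_x$ is injective on $\mathbb V$, and it is continuous, including at $-\infty$. As $x\to\infty$, mass $p_1$ escapes every finite set. For some $y$, the smooth function $x\mapsto Q^1_x(y)$ has derivative bounded away from zero on an open interval. For a compact subinterval $I$ of positive length, these facts give
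$$
\|Q^1_x-Q^1_{x'}\|_1\ge c\min(1,|x-x'|)\qquad(x\in I,\ x'\in\mathbb R).
$$
Take a smooth, non-zero $\chi\ge0$ supported in $I$. The map $Q_l\mapsto k^{-1}\chi(l^1)\sin(kl^1+\beta)$ is then Lipschitz, uniformly in $k$, on a set that carries both laws. By the Riemann–Lebesgue lemma, for large $n$,
$$
W(\Pi_F,\Pi_{F_n})\ge\frac ck\int\chi(l^1)\,b(l^1)\sin^2(kl^1+\beta)\,dF\ge\frac{c'}{\sqrt{\log n}}.\qquad∎
$$
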